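# Negative Curvature Halves the Cost of Fixed-Point Iterations, with Applications to Douglas–Rachford Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known residual bound for the $p$-accelerated normal S-iteration on a Hadamard manifold does not depend on $p$. We ask whether $p$ ever helps in the worst case, and how far any method can be accelerated. Let $R$ bound the initial distance to a fixed point. If the manifold contains a flat plane, the worst residual after $n$ iterations has order $R/\sqrt n$ for every $p$. If the curvature is at most $-1$, it improves to $O\big(R/((p+1)n)+1/\sqrt n\big)$.

Under the same curvature bound, we introduce an anchored method whose residual after $N$ operator evaluations is at most $\big(R+\frac12\log(1+R)+1\big)/(N+\frac12)$. On hyperbolic spaces of large dimension, no deterministic method can guarantee less than $(R-\log 2)/(N+\frac12)$. Hence the optimal constant $2$ of Hilbert space becomes $1$ as $R\to\infty$. The $p$-accelerated method attains this constant when $1\ll N\ll R^2$.

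**Keywords:** Fixed point methods, Douglas–Rachford methods, Halpern iteration, Hadamard manifolds, Oracle complexity

## 1 Introduction

The Douglas–Rachford method [1, 2] minimizes a sum $\phi+\psi$ of convex functions by searching for a fixed point of a product of two reflections, $T=\mathcal R_{\lambda\phi}\mathcal R_{\lambda\psi}$. Bergmann et al. [3] formulated it on Hadamard manifolds. When $T$ is nonexpansive, progress is measured by the residual $d(x,Tx)$, and cost by the number of evaluations of $T$. Throughout, $R>0$ is an upper bound for the distance from the initial point $x_0$ to a fixed point.

To speed up this method, Sahu, Sharma and Gautam [4] transferred the $p$-accelerated normal S-iteration of Sahu [5] to Hadamard manifolds:
$$
y_k=\gamma(x_k,Tx_k;\alpha_k),\qquad x_{k+1}=T^p y_k. \tag{1}
$$
Here $\gamma(x,y;\cdot)$ is the geodesic from $x$ to $y$, parametrized on $[0,1]$. They proved that
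$$
d(x_n,Tx_n)\le R\Big(\sum_{k<n}\alpha_k(1-\alpha_k)\Big)^{-1/2}. \tag{2}
$$
The power $p$ is absent from (2), although each iteration costs $p+1$ evaluations. The evidence for acceleration in [4] is numerical and comes from flat manifolds.

In Hilbert space the limit of acceleration is known exactly. After $N$ evaluations, Halpern's iteration [6] with anchor weights $1/(k+1)$ satisfies
$$
\|x_N-Tx_N\|\le \frac{2R}{N+1}; \tag{3}
$$
see Lieder [7] and Kim [8]. Park and Ryu [9] showed that no deterministic method improves (3) in large dimension. For CAT(0) spaces, rates were obtained by Leuştean [10], Pinto and Pischke [11], and Foglia and Colao [12]. These results recover rates known in linear spaces and gain nothing from strictly negative curvature.

In geodesically convex optimization, negative curvature makes the worst case harder [13–17]. Gains are known for the more restrictive class of horospherically convex functions [18, 19].

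The purpose of this paper is to show that negative curvature makes the fixed point problem easier for the whole class of nonexpansive operators, and to determine by how much. The contributions are as follows.

- **(i)** Compared with (2), we prove for curvature at most $-1$ a bound with leading term $R/\sum_{k<n}(p+\alpha_k)$ (Theorem 8). No such gain is possible when the manifold contains a flat plane (Proposition 14).
- **(ii)** Compared with (3), we give an anchored method whose guarantee is strictly smaller for all $R>0$ and $N\ge1$, and is about half as large when $R$ and $N$ are large (Theorem 10). A restarted version needs no knowledge of $R$ (Theorem 12).
- **(iii)** We prove a lower bound for all deterministic methods on hyperbolic space (Theorem 15). It matches the leading constant as $R\to\infty$, uniformly in $N$. It also matches the first curvature correction to (3) as $R\to0$.
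- **(iv)** We deduce that method (1), with a suitable $p$, is asymptotically optimal among all deterministic methods when $1\ll N\ll R^2$ (Corollary 16).

To our knowledge, these are the first guarantees for general nonexpansive operators that use curvature to go below the Hilbert space optimum. Section 5 applies them to Douglas–Rachford splitting.

## 2 Preliminaries

Unless stated otherwise, $\mathcal M$ is a Hadamard manifold with sectional curvature at most $-1$, the set $C\subset\mathcal M$ is nonempty, closed and geodesically convex, and $T\colon C\to C$ is nonexpansive with a fixed point $v$. We write
$$
\delta(x)=d(x,Tx),\qquad \langle x,y\rangle=\cosh d(x,y).
$$
The hyperbolic space $\mathbb H^m$ is the sheet $\{u:\langle u,u\rangle=1,\ u^0>0\}$ for the Lorentz form $\langle u,w\rangle=u^0w^0-\sum_{i=1}^m u^iw^i$ on $\mathbb R^{1,m}$. On $\mathbb H^m$ the two meanings of the bracket agree.

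The manifold $\mathcal M$ is a CAT($-1$) space, and hence a CAT(0) space. In particular, its distance is jointly geodesically convex.

**Proposition 1** ([20, Chapters II.1–II.2]). *The following hold in $\mathcal M$.*

*(i) For $t\in[0,1]$,*
$$d^2(\gamma(x,y;t),z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y).$$

*(ii) If $w$ lies on the segment from $x$ to $y$, with $s=d(x,w)$ and $t=d(w,y)$, then*
$$\sinh(s+t)\,\langle w,z\rangle\le\sinh t\,\langle x,z\rangle+\sinh s\,\langle y,z\rangle .$$

*(iii) For any four points $o,x,y,v$, there are four points of $\mathbb H^2$ for which the distances corresponding to $ox$, $xy$, $yv$, $vo$ are the same, and those corresponding to $oy$ and $xv$ are at least as large.*

The next lemma describes what one evaluation $y=Tx$ reveals about a fixed point.

**Lemma 2.** *Let $o,x,y,v\in\mathcal M$ satisfy $d(y,v)\le d(x,v)$, and put $s=\sinh(d(x,y)/2)$.*

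*(i) We have $\langle y,o\rangle-\langle x,o\rangle\le 2s\sinh d(o,v)$.*

*(ii) Suppose that $\langle y,o\rangle-\langle x,o\rangle> 2s\sinh\rho$ for some $\rho>0$. Then $d(o,y)>\rho$, and the point $o'$ at distance $\rho$ from $o$ on the segment from $o$ to $y$ satisfies $d(o',v)\le d(o,v)-\rho+2$.*

(See Appendix A for the proof.)

**Theorem 3** ([21]; see also [22, Theorem A]). *Every nonexpansive map from a subset of $\mathbb H^m$ into $\mathbb H^m$ extends to a nonexpansive self-map of $\mathbb H^m$.*

**Definition 4.** Fix $x_0\in\mathbb H^m$, $R>0$ and $N\ge1$. A *deterministic method with $N$ evaluations* produces points $w_0,\dots,w_N\in\mathbb H^m$, where $w_k$ is an arbitrary function of $Tw_0,\dots,Tw_{k-1}$. The *minimax residual* is
$$
\mathcal E_N(R)=\inf_{\text{methods}}\ \sup_T\ d(w_N,Tw_N).
$$
The supremum is over nonexpansive self-maps of $\mathbb H^m$ having a fixed point within distance $R$ of $x_0$.

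## 3 Efficient Fixed-Point Algorithms under Negative Curvature

We first analyze method (1), and then introduce two anchored methods.

**Algorithm 5** ([4]). Let $p\ge0$ be an integer.

**Initialization:** Choose $x_0\in C$.

**Iterative step:** For $k\ge0$, compute $y_k$ and $x_{k+1}$ by (1).

The case $p=0$ is the Krasnosel'skiĭ–Mann iteration. We assume:

**(C1)** $\alpha_k\in(0,1)$ and $\alpha_k(1-\alpha_k)\ge\sigma>0$ for all $k$.

A *step of size* $t\in(0,1]$ leads from $x$ to $y=\gamma(x,Tx;t)$. One iteration of (1) consists of a step of size $\alpha_k$ and $p$ steps of size $1$. Since $d(Tx,Ty)\le t\delta(x)$, every step satisfies
$$
\delta(y)\le\delta(x),\qquad d(x,Ty)\le(1+t)\delta(x).
$$
When $\delta(x)>0$, define the *bend* of the step by
$$
\beta=\Big(1-\frac{d^2(x,Ty)}{(1+t)^2\delta(x)^2}\Big)^{1/2}\in[0,1].
$$

Put $F(x)=\log\langle x,v\rangle$. This function is geodesically convex and $1$-Lipschitz. It satisfies $0\le F\le d(\cdot,v)$ and $F\circ T\le F$. Therefore
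$$
\xi(x)=\frac{F(x)-F(Tx)}{\delta(x)}\in[0,1].
$$
The first lemma says that, up to a bounded correction, steps with small bend approach $v$ at full speed.

**Lemma 6.** *Let $\Lambda\ge2$ and $V=F+\Lambda\xi$. If a step of size $t$ and bend $\beta$ leads from $x$ to $y$, and $\delta(y)>0$, then*
$$
t\min\{\delta(x),\Lambda\}\le V(x)-V(y)+10\Lambda\beta .
$$

*Proof.* Write $\delta=\delta(x)$ and $c(s)=2\tanh(s/2)$. We first show that
$$
t\,c(\delta)\,(1-\xi(x))\le\xi(x)-\xi(y)+10\beta. \tag{4}
$$
This is trivial if $\beta=1$, so assume $\beta<1$. Put
$$L=\frac{d(x,Ty)}{1+t}=\delta\sqrt{1-\beta^2}\ge(1-\beta)\delta .$$
Let $\tilde\gamma\colon[0,(1+t)L]\to\mathcal M$ be the unit-speed geodesic from $x$ to $Ty$. By Proposition 1(i), both $d^2(\tilde\gamma(L),Tx)$ and $d^2(\tilde\gamma(tL),y)$ are at most
$$
\frac{t\delta^2+t^2\delta^2}{1+t}-tL^2\le\beta^2\delta^2 .
$$
Let $f=F\circ\tilde\gamma$ and $G(s)=f(s)-f(s+L)$ for $0\le s\le tL$. Then
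$$
G(0)\le(\xi(x)+\beta)\delta,\qquad G(tL)\ge\delta(y)\xi(y)-\beta\delta. \tag{5}
$$
Since $f$ is convex, $G$ is nonincreasing, so (5) gives $|G|\le(\xi(x)+\beta)\delta$. Since $f$ is $1$-Lipschitz, also $|G|\le L$.

Proposition 1(ii) gives, for $0\le u\le L$,
$$
e^{f(s+u)}\sinh L\le e^{f(s)}\sinh(L-u)+e^{f(s+L)}\sinh u,
$$
with equality at $u=0$ and $u=L$. Comparing derivatives at these two points yields
$$
f'(s)\sinh L\le e^{-G(s)}-\cosh L,\qquad f'(s+L)\sinh L\ge\cosh L-e^{G(s)}.
$$
Hence, by the convexity of $\cosh$,
$$
-G'\ge\frac{2(\cosh L-\cosh G)}{\sinh L}\ge c(L)\Big(1-\frac{|G|}{L}\Big).
$$
The function $c$ is increasing, concave and bounded by $2$, so $c(L)\ge c(\delta)-2\beta$. Integration over $[0,tL]$ gives
$$
\frac{G(0)-G(tL)}{\delta}\ge t\,c(L)\,(1-\xi(x)-2\beta)\ge t\,c(\delta)(1-\xi(x))-6\beta .
$$
On the other hand, $\delta(y)\ge(1+t)L-t\delta\ge(1-2\beta)\delta$. By (5), the left side of the last display is therefore at most $\xi(x)-\xi(y)+4\beta$. This proves (4).

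Convexity of $F$ gives $t\delta\,\xi(x)\le F(x)-F(y)$. Add $\Lambda$ times (4) to this inequality. Since $c(\delta)\ge\min\{\delta/2,1\}$, both $\delta$ and $\Lambda c(\delta)$ are at least $\min\{\delta,\Lambda\}$, and the lemma follows. ∎

The second lemma shows that one averaging step controls the bends of all the unit steps before it, however many there are.

**Lemma 7.** *Let $z_j=T^jz_0$ and $y=\gamma(z_p,z_{p+1};\alpha)$, where $0<\alpha<1$ and $\delta(y)>0$. Each of the steps $z_0\to z_1\to\dots\to z_p\to y$ has a bend satisfying*
$$
\beta^2\le\frac{1}{\alpha(1-\alpha)}\Big(1-\frac{\delta(y)}{\delta(z_0)}\Big).
$$

*Proof.* Put $\delta=\delta(z_0)$, $u=1-\delta(y)^2/\delta^2$ and $D=d(z_p,Ty)/\delta$. The residuals of $z_0,\dots,z_p$ lie in $[\delta(y),\delta]$, and $d(z_{p+1},Ty)\le\alpha\delta$. Proposition 1(i), applied to $d(y,Ty)$, gives
$$
1-u\le(1-\alpha)D^2+\alpha^3-\alpha(1-\alpha)(1-u).
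$$
Consequently,
$$
D^2\ge(1+\alpha)^2-\frac{5u}{4(1-\alpha)}. \tag{6}
$$
Since $(1+\alpha)^2\ge4\alpha$, the last step satisfies
$$\beta^2\le1-\frac{D^2}{(1+\alpha)^2}\le \frac{5u}{16\alpha(1-\alpha)}.$$

Now let $p\ge1$ and $D'=d(z_{p-1},z_{p+1})/\delta$. Nonexpansiveness gives $d(z_p,Ty)\le d(z_{p-1},y)$. By Proposition 1(i),
$$
D^2\le(1-\alpha)+\alpha D'^2-\alpha(1-\alpha)(1-u)\le(1-\alpha)^2+\alpha D'^2+\frac u4 .
$$
Together with (6), this implies
$$1-\frac{D'^2}{4}\le\frac{3u}{8\alpha(1-\alpha)}.$$
The distance $d(z_j,z_{j+2})$ is nonincreasing in $j$, so each unit step has $\beta^2\le1-D'^2/4$. The lemma now follows from $u\le2(1-\delta(y)/\delta)$. ∎

**Theorem 8.** *Let $\{x_k\}$ be generated by Algorithm 5 under (C1), with $d(x_0,v)\le R$. For $n\ge1$ put*
$$
A_n=\sum_{k=0}^{n-1}(p+\alpha_k),\qquad \omega_n=\frac{200}{\sigma^4}\Big(\frac1{\sqrt n}+\frac{\log(p+1)}{n}\Big).
$$
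*Then*
$$
(1-\omega_n)\,d(x_n,Tx_n)\le\frac{R}{A_n}+\omega_n. \tag{7}
$$

The quantity $\omega_n$ does not depend on $R$. Its numerical constant has not been optimized.

*Proof.* Put $\epsilon=\delta(x_n)$, $\Lambda=2+2\epsilon$ and $\nu=\Lambda/\sqrt n$. We must show that $\epsilon\le R/A_n+\Lambda\omega_n/2$. We may therefore assume that $\epsilon>\nu$ and $\epsilon>R/A_n$.

Let $\delta_k=\delta(y_k)$, so that $2R\ge\delta_0\ge\dots\ge\delta_{n-1}\ge\epsilon$. Put $\eta_k=1-\delta_k/\delta_{k-1}$ and $\chi(s)=\min\{s,\Lambda\}$. By Lemma 7, the $p+1$ steps from $y_{k-1}$ to $y_k$ have bends at most $\sqrt{\eta_k/\sigma}$. Sum Lemma 6 over these steps and over $k$. Since $V\ge0$ and $V(y_0)\le R+\Lambda$,
$$
\sum_{k=1}^{n-1}(p+\alpha_k)\chi(\delta_k)\le R+\Lambda+10\Lambda(p+1)\sum_{k=1}^{n-1}\sqrt{\eta_k/\sigma}.
$$
We have $p+\alpha_k\ge\sigma(p+1)$ and $\chi(\delta_k)\ge\chi(\delta_{k-1})-\Lambda\eta_k$. With $K=11\sigma^{-3/2}$, it follows that
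$$
\sum_{k=1}^{n-1}(p+\alpha_k)\big(\chi(\delta_{k-1})-K\Lambda\sqrt{\eta_k}\big)\le R+\Lambda. \tag{8}
$$

The function $g(s)=\chi(s)-\epsilon+\nu$ is positive and nondecreasing on $[\epsilon,\infty)$. Insert the inequality
$$K\Lambda\sqrt{\eta_k}\le g(\delta_{k-1})+\frac{K^2\Lambda^2\eta_k}{4g(\delta_{k-1})}$$
into (8), and add $(p+\alpha_0)(\epsilon-\nu)\le(p+1)\Lambda$. We obtain
$$
A_n(\epsilon-\nu)\le R+2(p+1)\Lambda+\frac{K^2\Lambda^2(p+1)}4\sum_{k=1}^{n-1}\frac{\delta_{k-1}-\delta_k}{\delta_{k-1}\,g(\delta_{k-1})}. \tag{9}
$$
The last sum is at most $\int_\epsilon^{2R}ds/(s\,g(s))$. On $[\epsilon,\Lambda]$ we have $s\ge g(s)=s-\epsilon+\nu$. For $s\ge\Lambda$ we have $g(s)\ge\Lambda/2$. Moreover, $2R/\Lambda\le R/\epsilon<A_n\le n(p+1)$. The integral is therefore at most
$$
\frac1\nu+\frac2\Lambda\log\big(n(p+1)\big)\le\frac{3\sqrt n+2\log(p+1)}{\Lambda}.
$$
Divide (9) by $A_n\ge\sigma n(p+1)$ and use $\sigma\le1/4$:
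$$
\epsilon\le\frac R{A_n}+\Lambda\Big(\frac1{\sqrt n}+\frac2{\sigma n}+\frac{121}{4\sigma^4}\cdot\frac{3\sqrt n+2\log(p+1)}n\Big)\le\frac R{A_n}+\frac{\Lambda\omega_n}2 .
$$
This proves (7). ∎

The term $1/\sqrt n$ cannot be removed for Algorithm 5; see Proposition 14. We remove it by anchoring. In the next method, $x_k$ is the hyperbolic center of mass, in the sense of Galperin [23], of a mass $a_k$ at $x_0$ and the accumulated mass $\mu_{k-1}$ at $Tx_{k-1}$.

**Algorithm 9.** Let $N\ge1$ and $\tau>0$, and put $a_k=\cosh\big((N+\tfrac12-k)\tau\big)$ for $k\in\mathbb Z$.

**Initialization:** Choose $x_0\in C$ and set $\mu_0=a_0$.

**Iterative step:** For $k=1,\dots,N$, compute
$$
\rho_k=d(x_0,Tx_{k-1}),\qquad \mu_k=\big(a_k^2+2a_k\mu_{k-1}\cosh\rho_k+\mu_{k-1}^2\big)^{1/2}.
$$
Let $x_k$ be the point on the segment from $x_0$ to $Tx_{k-1}$ such that
$$
\sinh d(x_0,x_k)=\frac{\mu_{k-1}}{\mu_k}\sinh\rho_k .
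$$

When $\tau$ and all distances tend to zero, $a_k\to1$ and $\mu_k\to k+1$. The method then reduces to the Halpern iteration behind (3).

**Theorem 10.** *Let $x_N$ be generated by Algorithm 9 with $d(x_0,v)\le R$. Put $J=N+1$ and*
$$
\theta=\frac{\cosh^2(\tau/2)\,\sinh^2R}{\sinh^2(J\tau)} .
$$
*Then the following hold.*

*(i) $(1-\theta)\sinh^2(\delta(x_N)/2)\le\sinh^2(\tau/2)$.*

*(ii) If $\cosh\tau=\cosh^2(R/J)$, then $\theta<\frac12$ and $\delta(x_N)<2R/(N+1)$.*

*(iii) If $\tau=\big(R+\frac12\log(1+R)\big)/(N+\frac12)$, then*
$$
\delta(x_N)\le\frac{B(R)}{N+\frac12},\qquad\text{where } B(R)=R+\tfrac12\log(1+R)+1 .
$$

*Proof.* (i) By the definition of $\mu_k$, there is $r_k\in[0,\rho_k]$ such that, in $\mathbb R^{1,1}$,
$$
a_k(1,0)+\mu_{k-1}(\cosh\rho_k,\sinh\rho_k)=\mu_k(\cosh r_k,\sinh r_k).
$$
Thus $x_k$ is well defined, $r_k=d(x_0,x_k)$, and $\mu_k\sinh(\rho_k-r_k)=a_k\sinh\rho_k$. Proposition 1(ii) gives
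$$
\mu_k\langle x_k,z\rangle\le a_k\langle x_0,z\rangle+\mu_{k-1}\langle Tx_{k-1},z\rangle\quad\text{for all }z, \tag{10}
$$
with equality for $z=x_0$. If $\rho_k=0$, this holds because $\mu_k=a_k+\mu_{k-1}$.

Put
$$
E_k=\mu_k^2\langle x_k,Tx_k\rangle,\qquad g_k=\mu_k\langle Tx_k,x_0\rangle,\qquad h_k=\mu_k\langle x_k,x_0\rangle .
$$
Apply (10) with $z=Tx_k$, then nonexpansiveness, and then (10) with $z=x_{k-1}$:
$$
E_k\le a_kg_k+\mu_{k-1}\mu_k\langle x_{k-1},x_k\rangle\le a_kg_k+a_kh_{k-1}+E_{k-1}.
$$
We also have
$$
h_k=a_k+g_{k-1},\qquad \mu_k^2-\mu_{k-1}^2=a_k(2h_k-a_k),\qquad 2a_k\cosh\tau=a_{k-1}+a_{k+1}.
$$
Define $Q_k=E_k-\mu_k^2\cosh\tau$ and $W_k=a_kg_k-a_{k+1}h_k+\frac12a_ka_{k+1}$. The preceding relations give
$$
Q_k-Q_{k-1}\le a_k(g_k+h_{k-1})-(a_{k-1}+a_{k+1})\big(h_k-\tfrac12a_k\big)=W_k-W_{k-1}.
$$
Since $E_0=a_0g_0$ and $h_0=a_0$, we have $Q_0-W_0=-\frac12a_{-1}a_0$. Hence $Q_N\le W_N-\frac12a_{-1}a_0$.

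The weights satisfy
$$a_N=a_{N+1}=\cosh(\tau/2),\qquad a_{-1}a_0=\sinh^2(J\tau)+\cosh^2(\tau/2).$$
Writing $s=\sinh(\delta(x_N)/2)$, we conclude that
$$
2\mu_N^2\big(s^2-\sinh^2\tfrac\tau2\big)\le\mu_N\cosh\tfrac\tau2\,\big(\langle Tx_N,x_0\rangle-\langle x_N,x_0\rangle\big)-\tfrac12\sinh^2(J\tau). \tag{11}
$$
The fixed point enters the proof only through Lemma 2(i), which gives
$$
\langle Tx_N,x_0\rangle-\langle x_N,x_0\rangle\le2s\sinh R. \tag{12}
$$
By (12), the right side of (11) is at most
$$
2\mu_Ns\sqrt\theta\,\sinh(J\tau)-\tfrac12\sinh^2(J\tau)\le2\mu_N^2\theta s^2 .
$$
Dividing by $2\mu_N^2$ proves (i).

(ii) Put $r=R/J$. Then $\tau>r$ and $\sinh^2(\tau/2)=\frac12\sinh^2r$. Therefore
$$
2\theta=\Big(\frac{\sinh(Jr)/\sinh r}{\sinh(J\tau)/\sinh\tau}\Big)^2. \tag{13}
$$
For $J\ge2$, the function $\sinh(Ju)/\sinh u=\sum_{j=0}^{J-1}\cosh((J-1-2j)u)$ is strictly increasing on $(0,\infty)$. Hence $\theta<\frac12$, and (i) gives $s<\sinh r$.

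(iii) Since $J\tau\ge R$, we have $\sinh R/\sinh(J\tau)\le e^{R-J\tau}$. Thus $\theta\le e^{2R-(2N+1)\tau}=1/(1+R)$. By (i) and the convexity of $\sinh$ on $[0,\infty)$,
$$
\delta(x_N)\le\tau\sqrt{1+1/R}\le\tau\Big(1+\frac1{2R}\Big)\le\frac{B(R)}{N+\frac12}.
$$
The last step uses $\log(1+R)\le R$. ∎

Guessing $R$ by doubling would lose the leading constant. However, Lemma 2(ii) shows that a run with too small a guess still makes nearly full progress.

**Algorithm 11.** Let $0<\varepsilon\le1$.

**Initialization:** Choose $o_1\in C$.

**Iterative step:** In round $i\ge1$, put $R_i=i+2$ and $N_i=\lceil B(R_i)/\varepsilon\rceil$. Run Algorithm 9 from $o_i$ with $N=N_i$ and with $\tau$ chosen as in Theorem 10(iii) for the radius $R_i$. Call the output $x$. If $\delta(x)\le\varepsilon$, return $x$. Otherwise, let $o_{i+1}$ be the point at distance $R_i$ from $o_i$ on the segment from $o_i$ to $Tx$.

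**Theorem 12.** *Let $d(o_1,v)\le R$. Algorithm 11 is well defined and returns a point with residual at most $\varepsilon$. The number of evaluations of $T$ is at most*
$$
\frac{R+(1+\sqrt{2R})\big(6+\frac12\log(4+\sqrt{2R})\big)}{\varepsilon},
$$
*which is $(1+o(1))R/\varepsilon$ as $R\to\infty$, uniformly in $\varepsilon$.*

*Proof.* Suppose that round $i$ does not stop. Then the conclusion of Theorem 10(iii) fails for the radius $R_i$, so (12) fails with $R_i$ in place of $R$. By Lemma 2(ii), $o_{i+1}$ is well defined and $d(o_{i+1},v)\le d(o_i,v)-i$.

The method therefore stops in a round $I$ with $I(I-1)/2\le R$, and so $I\le1+\sqrt{2R}$. Round $i$ uses $N_i+1\le\big(i+5+\frac12\log(i+3)\big)/\varepsilon$ evaluations. Sum over $i\le I$ and use $\sum_{i\le I}i\le R+I$. ∎

**Remark 13.** For curvature at most $-\kappa^2$, apply these results to the metric $\kappa d$. No lower curvature bound is needed. The proofs also work in complete CAT($-1$) spaces, with the derivatives in Lemma 6 taken almost everywhere.

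## 4 Worst-Case Examples

We first test the sharpness of Theorem 8.

**Proposition 14.** *Fix $n\ge1$, $p\ge0$, $R>0$ and $\{\alpha_k\}\subset(0,1)$. In each case below, there are a nonexpansive operator and a starting point at distance $R$ from a fixed point for which method (1) satisfies the stated relation.*

*(i) On any Hadamard manifold of positive dimension, $\delta(x_n)=R/(A_n+1)$.*

*(ii) On $\mathbb H^m$ with $m\ge2$, $\sinh(\delta(x_n)/2)\ge\tanh R/\sqrt{e(n+1)}$.*

*(iii) On any Hadamard manifold containing an isometric copy of the Euclidean plane, $\delta(x_n)\ge2R/\sqrt{e(n+1)}$.*

*Proof.* (i) Take $T=\operatorname{Prox}_{\lambda d(\cdot,v)}$ with $\lambda=R/(A_n+1)$. It moves each point $x$ towards $v$ by $\min\{\lambda,d(x,v)\}$. Hence $d(x_n,v)=R-A_n\lambda=\lambda=\delta(x_n)$.

(ii) and (iii). Start in a totally geodesic hyperbolic or Euclidean plane through $v$, respectively. Let $T$ be the projection onto this plane followed by the rotation about $v$ through the angle $2\varphi$, where $\varphi=\arcsin(1/\sqrt{n+1})$. Note that $\cos^n\varphi\ge e^{-1/2}$.

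Put $r_k=d(x_k,v)$. The rotation preserves distance to $v$, and the point of the segment from $x_k$ to $Tx_k$ nearest to $v$ is its midpoint. In the hyperbolic plane this gives
$$\tanh r_{k+1}\ge\cos\varphi\,\tanh r_k,\qquad \sinh(\delta(x_n)/2)=\sin\varphi\,\sinh r_n.$$
In the Euclidean plane it gives $r_{k+1}\ge r_k\cos\varphi$ and $\delta(x_n)=2r_n\sin\varphi$. Both claims follow. ∎

Assume (C1), let $n$ be large in terms of $\sigma$, and let $\log(p+1)\le\sqrt n$. By (2), (7) and Proposition 14, the worst residual of method (1) on $\mathbb H^m$, $m\ge 2$, has exact order
$$
\frac{R}{(p+1)n}+\frac{\min\{R,1\}}{\sqrt n},
$$
with constants depending only on $\sigma$. On a manifold containing a flat plane, it has exact order $R/\sqrt n$ for every $p$.

We next consider arbitrary methods. The hard operator is a hyperbolic counterpart of the shift used by Park and Ryu [9]. Its orbit forms a chain of right triangles, a geometry used for convex minimization by Criscitiello and Boumal [15]. Directions are hidden by the resisting oracle technique of Nemirovski and Yudin [24].

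**Theorem 15.** *Let $N\ge1$ and $m\ge2N+2$. The minimax residual on $\mathbb H^m$ satisfies the following.*

*(i) For every $R>0$,*
$$
\frac{\log\cosh R}{N+\frac12}\le\mathcal E_N(R)\le\frac{R+\frac12\log(1+R)+1}{N+\frac12},\qquad \mathcal E_N(R)<\frac{2R}{N+1}.
$$
*In particular, $(N+\frac12)\,\mathcal E_N(R)/R\to1$ as $R\to\infty$, uniformly in $N$.*

*(ii) For fixed $N$ and $R\to0$,*
$$
\mathcal E_N(R)=\frac{2R}{N+1}\Big(1-\frac{N(N+2)}{6(N+1)^2}R^2+O(R^4)\Big).
$$

*Proof.* Put $J=N+1$ and $e_0=x_0$. Fix $\ell>0$, to be chosen later, and let $q=e^\ell$. Orthogonality refers to the Lorentz form.

Given orthonormal vectors $e_1,\dots,e_J$ in the spacelike subspace $e_0^\perp$, define a linear map $U$ on $e_J^\perp$ by
$$
Ue_0=qe_0+\sqrt{q^2-1}\,e_1,\qquad Ue_j=e_{j+1}\quad(1\le j\le N),
$$
and by $U=\mathrm{id}$ on $\{e_0,\dots,e_J\}^\perp$. This map preserves the Lorentz form and the time orientation. It therefore embeds $S=\mathbb H^m\cap e_J^\perp$ isometrically into $\mathbb H^m$. The points $z_j=U^je_0$, $0\le j\le J$, satisfy $\langle z_i,z_j\rangle=q^{|i-j|}$.

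*Every point of $S$ has a large residual.* Write $x\in S$ as $x=\sum_{j=0}^Nc_jz_j+x^\perp$, with $x^\perp$ orthogonal to $e_0,\dots,e_J$. Let $\Gamma=(q^{|i-j|})_{i,j=0}^N$ and
$$P=c^{\mathsf T}\Gamma c=1-\langle x^\perp,x^\perp\rangle\ge1.$$
For an integer $k$, the number $\frac12(q^{|k+1|}+q^{|k-1|})-q^{|k|}\cosh\ell$ equals $\sinh\ell$ if $k=0$ and vanishes otherwise. Hence
$$
\cosh d(x,Ux)=P\cosh\ell+|c|^2\sinh\ell+1-P\ge\cosh\ell+\frac{\sinh\ell}{\|\Gamma\|}, \tag{14}
$$
where $\|\Gamma\|$ is the spectral norm.

*Every method can be kept in $S$.* After the method produces $w_k$, for $0\le k\le N$, choose $e_{k+1}$ orthogonal to $e_0,\dots,e_k$ and to $w_0,\dots,w_k$. This imposes at most $2N+1$ linear conditions in the $m$-dimensional space $e_0^\perp$, so the choice is possible.

With these choices, $w_k$ is orthogonal to every $e_j$ with $j>k$. Thus $w_k\in S$, and $Uw_k$ is determined by $w_k$ and $e_0,\dots,e_{k+1}$. We can therefore answer the query $w_k$ by $Uw_k$.

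Suppose now that $v\in\mathbb H^m\setminus S$ satisfies
$$
d(x_0,v)\le R,\qquad \langle Ux,v\rangle\le\langle x,v\rangle\quad\text{for all }x\in S. \tag{15}
$$
The map that equals $U$ on $S$ and fixes $v$ is nonexpansive. By Theorem 3 it extends to a nonexpansive $T$ on $\mathbb H^m$. This operator agrees with all the answers given, so (14) bounds $d(w_N,Tw_N)$ from below. It remains to choose $\ell$ and $v$.

(i) Take $\ell=\log\cosh R/(N+\frac12)$ and $t=\frac12q^{-N}$. Let $v$ be the normalization of $\tilde v=z_J+te_0$. It has a nonzero $e_J$-component, so $v\notin S$. Checking on the vectors $z_0,\dots,z_N$ and $x^\perp$, we find
$$
\langle x-Ux,\tilde v\rangle=(q-1)\langle x,z_N-te_0\rangle\quad\text{for }x\in S.
$$
The vector $z_N-te_0$ has Lorentz square $t^2>0$ and positive $e_0$-coordinate. The right side is therefore positive.

Next, $\langle\tilde v,\tilde v\rangle=1+q+t^2$, and the component of $\tilde v$ in $e_0^\perp$ has squared length $q^{2J}-1$. Thus
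$$
\cosh^2d(x_0,v)\le1+\frac{q^{2J}-1}{1+q}\le q^{2J-1}=\cosh^2R .
$$
So (15) holds, and (14) gives $\mathcal E_N(R)\ge\ell$. The upper bounds follow from Theorem 10. The second is strict because $\theta<\frac12$ does not depend on $T$.

(ii) Define $\ell$ by $J\tanh(\ell/2)=\tanh^2R$. Put $t=(q-1)/\sqrt{q^2-1}$, so that $t^2=\tanh(\ell/2)$. Let $v$ be the normalization of $e_0+t(e_1+\dots+e_J)$. Then $v\notin S$ and $d(x_0,v)=R$. Also $\langle Ue_j-e_j,v\rangle=0$ for $0\le j\le N$, so (15) holds.

Put $r=R/J$. Then $\ell=2Jr^2\big(1-\frac23J^2r^2+O(r^4)\big)$. At $\ell=0$, the matrix $\Gamma$ has the simple top eigenvalue $J$, with a constant eigenvector. First-order perturbation gives
$$
\|\Gamma\|=J+\frac\ell J\sum_{i,j=0}^N|i-j|+O(\ell^2)=J+\frac{J^2-1}3\,\ell+O(\ell^2).
$$
By (14),
$$
\sinh^2\frac{\mathcal E_N(R)}2\ge\frac{\ell}{2J}\Big(1+\frac{J^2+2}{6J}\ell+O(\ell^2)\Big)=r^2\Big(1-\frac{J^2-2}3r^2+O(r^4)\Big).
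$$

For the reverse inequality, choose $\tau$ as in Theorem 10(ii). Then $\tau^2=2r^2+O(r^4)$, and (13) gives $2\theta=1-\frac13(J^2-1)r^2+O(r^4)$. By Theorem 10(i),
$$
\sinh^2\frac{\mathcal E_N(R)}2\le\frac{\sinh^2r}{2-2\theta}=r^2\Big(1-\frac{J^2-2}3r^2+O(r^4)\Big).
$$
The two bounds agree. They give $\mathcal E_N(R)=2r\big(1-\frac16(J^2-1)r^2+O(r^4)\big)$, which is (ii). ∎

For example, $(N+\frac12)\,\mathcal E_N(100)$ lies between $99.3$ and $103.4$ for every $N$. The corresponding Hilbert space quantity tends to $200$.

**Corollary 16.** *Assume (C1) with fixed $\sigma$, and let $N\to\infty$ with $N/R^2\to0$. Put*
$$p=\big\lfloor\min\{\sqrt N,R/\sqrt N\}\big\rfloor,\qquad n=\lfloor N/(p+1)\rfloor.$$
*Then Algorithm 5 computes $x_n$ with at most $N$ evaluations, and*
$$
d(x_n,Tx_n)\le(1+o(1))\frac RN .
$$
*On $\mathbb H^m$ with $m\ge2N+2$, this bound equals $(1+o(1))\,\mathcal E_N(R)$.*

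*Proof.* Both $p$ and $n$ tend to infinity, so $A_n=(1+o(1))N$. Eventually $\log(p+1)\le\sqrt n$, and hence $\omega_n=O(\sqrt{p/N})$. This is both $o(1)$ and $o(R/N)$. Apply Theorems 8 and 15(i). ∎

## 5 Applications

### 5.1 Minimization of a sum of two functions

Let $\phi,\psi\colon\mathcal M\to(-\infty,+\infty]$ be proper, lower semicontinuous and geodesically convex, and let $\lambda>0$. The reflection $\mathcal R_{\lambda\psi}(x)$ is the point for which $\operatorname{Prox}_{\lambda\psi}(x)$ is the midpoint of $x$ and $\mathcal R_{\lambda\psi}(x)$. An evaluation of $T=\mathcal R_{\lambda\phi}\mathcal R_{\lambda\psi}$ produces two candidate solutions,
$$
u(x)=\operatorname{Prox}_{\lambda\psi}(x),\qquad u'(x)=\operatorname{Prox}_{\lambda\phi}(\mathcal R_{\lambda\psi}x).
$$
They coincide exactly when $x$ is a fixed point of $T$.

**Corollary 17.** *Suppose that $T$ is nonexpansive and has a fixed point within distance $R$ of $x_0$.*

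*(i) Under (C1), the $p$-accelerated normal S-Douglas–Rachford method of [4] satisfies*
$$2(1-\omega_n)\,d(u(x_n),u'(x_n))\le R/A_n+\omega_n.$$

*(ii) Algorithm 9, with $\tau$ as in Theorem 10(iii), satisfies*
$$d(u(x_N),u'(x_N))\le \frac{B(R)}{2N+1}.$$

*Proof.* The points $u(x)$ and $u'(x)$ are the midpoints of the segments from $\mathcal R_{\lambda\psi}x$ to $x$ and to $Tx$. Convexity of the distance gives $d(u(x),u'(x))\le\frac12\delta(x)$. Apply Theorems 8 and 10. ∎

### 5.2 Convex feasibility in hyperbolic space

Nonexpansiveness is a hypothesis in Corollary 17, as it is in [4]. It holds automatically in the following problem, which is the consistent generalized Heron problem with one target set.

**Corollary 18.** *Let $C_1,C_2\subset\mathbb H^m$ be closed and geodesically convex, with a common point within distance $R$ of $x_0$. Apply Algorithm 9, with $\tau$ as in Theorem 10(iii), to $T=\mathcal R_{\iota_{C_1}}\mathcal R_{\iota_{C_2}}$, where $\iota$ denotes an indicator function. Then the projection $u$ of $x_N$ onto $C_2$ satisfies*
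$$
d(u,C_1)\le\frac{R+\frac12\log(1+R)+1}{2N+1}.
$$

*Proof.* Reflections in nonempty closed convex subsets of $\mathbb H^m$ are nonexpansive [25], and $T$ fixes every point of $C_1\cap C_2$. Since $u'(x_N)\in C_1$, Corollary 17(ii) gives the bound. ∎

The parallel methods of [3, 4] operate on product manifolds. These contain flat planes, so our improved bounds do not apply to them.

## 6 Conclusion

The power $p$ in method (1) gives no worst-case gain in the presence of a flat plane. Under curvature at most $-1$, it divides the leading term of the residual bound by about $p$. On hyperbolic spaces of large dimension, the optimal number of evaluations needed to reach residual $\varepsilon\le1$ is $(1+o(1))R/\varepsilon$ as $R\to\infty$. This is half the Hilbert space value, and it is attained without knowledge of $R$.

The bounds on $(N+\frac12)\,\mathcal E_N(R)$ in Theorem 15(i) differ by $\frac12\log R+O(1)$ for large $R$. We have not determined whether this logarithm is necessary. The lower bound does not cover randomized methods or dimensions below $2N+2$.

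## Appendix A: Proof of Lemma 2

(i) Replace the four points by those of Proposition 1(iii). The hypothesis persists, the left side does not decrease, and the right side is unchanged. We may therefore work in $\mathbb H^2$, with $o=(1,0,0)$.

Write $y-x=(\zeta_0,\zeta')$ with $\zeta'\in\mathbb R^2$, and put $r=d(o,v)$. Then
$$\zeta_0=\langle y,o\rangle-\langle x,o\rangle,\qquad |\zeta'|^2-\zeta_0^2=4s^2.$$
The hypothesis $\langle y-x,v\rangle\le0$ gives $\zeta_0\cosh r\le|\zeta'|\sinh r$. If $\zeta_0>0$, squaring yields $\zeta_0^2\le4s^2\sinh^2r$. If $\zeta_0\le0$, there is nothing to prove.

(ii) The hypothesis forces $s>0$. Part (i), applied with $v$ and then with $y$ in place of $v$, gives $d(o,v)>\rho$ and $d(o,y)>\rho$.

Write $s_{ab}=\sinh(d(a,b)/2)$. We use the known hyperbolic Ptolemy inequality
$$
s_{oy}s_{xv}\le s_{ox}s_{yv}+s_{ov}s_{xy}.
$$
In the upper half-plane model, $s_{ab}=|a-b|/(2\sqrt{\operatorname{Im}a\,\operatorname{Im}b})$, so this is the Euclidean Ptolemy inequality. Proposition 1(iii) transfers it to $\mathcal M$.

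Since $s_{yv}\le s_{xv}$, we obtain $s_{yv}(s_{oy}-s_{ox})\le s_{ov}\,s$. The hypothesis gives
$$s\sinh\rho<s_{oy}^2-s_{ox}^2\le2s_{oy}(s_{oy}-s_{ox}).$$
Combining these two inequalities yields
$$
s_{yv}\sinh\rho\le2s_{oy}s_{ov}.
$$
Let $\varphi$ be the angle at the vertex corresponding to $o$ in the comparison triangle for $o,y,v$ in $\mathbb H^2$. The hyperbolic law of cosines gives
$$
s_{yv}^2\ge\sinh d(o,y)\,\sinh d(o,v)\,\sin^2\tfrac\varphi2\ge4s_{oy}^2s_{ov}^2\sin^2\tfrac\varphi2 .
$$
Hence $\sinh\rho\,\sin(\varphi/2)\le1$.

Let $o''$ be the point at distance $\rho$ from $o$ on the segment from $o$ to $v$. The CAT($-1$) inequality gives $s_{o'o''}\le\sinh\rho\,\sin(\varphi/2)\le1$, so $d(o',o'')\le2$. Therefore $d(o',v)\le2+d(o,v)-\rho$. ∎
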